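# Non-linear Ridge Bandits Are Time-Changed Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ridge bandit returns a noisy non-linear function of the inner product between the action and an unknown parameter. On the Euclidean ball, Rajaraman, Han, Jiao and Ramchandran showed that the non-linearity creates a burn-in period, and bounded its length by two different integrals. We characterize the burn-in cost, and the whole optimal learning trajectory, for every symmetric convex action set and every centered Gaussian prior. The result covers a class of smooth links that includes all monotone polynomials and $|u|^p$ for $p\ge2$. Up to polylogarithmic factors, the optimal trajectory is that of the optimal *linear* bandit on the same set, run on a clock whose speed is the largest squared slope of the link within reach. The lower bound rests on a dimension-free contraction principle for adaptive experiments, which holds even though linear observations cannot simulate non-linear ones.

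## 1 Introduction

In a sequential experiment, the data collected so far decide what is measured next. When the response is non-linear, they also limit how informative the next measurement can be. A learner far from the optimum may see an almost flat response, and must make some progress before it can reach the region where progress is fast. Rajaraman, Han, Jiao and Ramchandran [RHJR24] called this stage the *burn-in period*. They studied it for actions in a Euclidean ball and a parameter on the sphere.

That model is rotation invariant, and its analysis tracks the learner through a single number. Most experiments have no such symmetry: inputs have unequal ranges, feasible sets are polytopes, and priors are correlated. This paper asks how the geometry and the non-linearity combine to set the burn-in cost.

We use the following model. A parameter $\theta\sim\mathcal N(0,I_d)$ is drawn once. In round $t$ the learner picks $a_t\in\mathcal A$ as a function of the history $\mathcal H_{t-1}$, which includes its private randomness, and observes
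$$r_t=f(X_t)+z_t,\qquad X_t=\langle\theta,a_t\rangle .$$
The link $f$ is known and the $z_t$ are independent standard normals. After $T$ rounds the learner outputs $a_{T+1}\in\mathcal A$.

Throughout, $\mathcal A\subset\mathbb R^d$ is compact and symmetric, with $\max_{a\in\mathcal A}|a|=1$. Any centered Gaussian prior can be brought to this form by a linear change of variables and a rescaling of the argument of $f$. We call $X_t$ the *level* of $a_t$. An uninformed action has level $O(1)$, and the best possible expected level is the Gaussian width $w=\mathbb E\max_{a\in\mathcal A}\langle\theta,a\rangle$.

**Definition 1 (Learning trajectory).** Let $T^\star(x)$ be the least $T$ for which some learner has $\mathbb P(|X_{T+1}|\ge x)\ge1/2$. The *burn-in cost* is $T^\star(w/2)$.

**Definition 2 (Linear benchmark).** Let $V(T,\lambda)$ be the supremum of $\mathbb EX_{T+1}$ over all learners when $f(u)=\lambda u$. For $0<y<w$, put
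$$T_{\rm lin}(y,\lambda)=\min\{T:V(T,\lambda)\ge y\},\qquad \tau(y)=\inf_{\lambda>0}\lambda^2\,T_{\rm lin}(y,\lambda).$$

Thus $\tau(y)$ is the total signal energy that a linear learner needs to reach level $y$. It depends on $\mathcal A$ alone. The link will enter only through
$$L(y)=\max_{|u|\le y}|f'(u)| .$$
Informally, we prove that the level $y_t$ of an optimal learner obeys
$$\frac{\mathrm d}{\mathrm dt}\,\tau(y_t)=L(y_t)^2 .$$

Our contributions are as follows.

- We prove matching upper and lower bounds on the learning trajectory for every convex $\mathcal A$. They lose a factor $1\pm\varepsilon$ and a small additive term in the level, and a polylogarithmic factor in the number of rounds.
- We prove a contraction principle: on any $\mathcal A$, convex or not, observing through a smooth link of slope at most $\Lambda$ is essentially no better for optimization than observing linearly with slope $\Lambda$.
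- We give a method for comparing two adaptive experiments without solving either one. It uses only the convexity of the Bellman function of the linear problem.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B^d$ for its unit ball, $\|m\|_{\mathcal A}=\max_{a\in\mathcal A}\langle m,a\rangle$, and $m_t=\mathbb E[\theta\mid\mathcal H_t]$. The letter $g$ denotes a standard Gaussian vector of the appropriate dimension. Positive constants $c,C$ may change from line to line. They are absolute, except that they may depend on $K$ when Assumption 1 is in force. The symbols $\lesssim,\gtrsim,\asymp$ hide a factor $C(\ell/\varepsilon)^C$, where $\ell$ is the logarithm defined in the statement at hand.

### 1.1 Bounds on the burn-in cost

**Assumption 1.** The link $f$ is $C^2$ and satisfies:

1. *Monotonicity:* $f$ is nondecreasing, or $f$ is even and nondecreasing on $[0,\infty)$.
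2. *Regularity:* for all $y>0$, we have $L(y)>0$ and $\max_{|u|\le y}|f''(u)|\le KL(y)/y$.

The first condition is the one used in [RHJR24]. The second is invariant under rescaling either axis. It holds for $|u|^p$ with $p\ge2$, and, by Markov's inequality for polynomials, for every non-constant polynomial of degree $p$ with $K=p^2$. It gives $L'(y)\le KL(y)/y$ almost everywhere, so
$$L(y')\le(y'/y)^KL(y)\qquad(y'\ge y).\tag{1}$$

**Theorem 1 (Weaker version of Theorem 2).** Let $\mathcal A$ be convex and let $f$ satisfy Assumption 1. For $1\le x<w$ and $\varepsilon\in(0,1/2]$, put
$$J=\frac{\tau(1)}{L(1)^2}+\int_1^x\frac{\mathrm d\tau(y)}{L(y)^2},\qquad \ell=\log\frac{3d(1+J)(1+L(x))}{\varepsilon}.$$
Then
$$T^\star\big((1+\varepsilon)x+C\sqrt\ell\big)\gtrsim J,\qquad T^\star\big((1-\varepsilon)x-C\big)\lesssim J+d .$$

The theorem also holds when $\theta$ is uniform on the sphere of radius $\sqrt d$ (Section 4.1).

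The examples below use a standard fact about the linear model: $\mathbb E\,m_Tm_T^\top$ is bounded both by $I$ and by $\lambda^2\,\mathbb E\sum_ta_ta_t^\top$.

**Example 1 (The ball).** Let $\mathcal A=\mathbb B^d$. The fact above gives $\tau(y)\ge y^2$. Spreading the energy evenly over a basis gives $\tau(y)\le Cy^2$ for $y\le3w/4$. For $f(u)=f_0(u/\sqrt d)$ and $\ell\le cd$, the burn-in cost is therefore
$$T^\star(w/2)\asymp d^2\int_{1/\sqrt d}^{1/2}\frac{\mathrm d(y^2)}{\max_{|u|\le y}f_0'(u)^2}.$$
For links satisfying Assumption 1, this is the rate conjectured in [RHJR24, Section 4.4].

**Example 2 (Power links).** Let $f(u)=|u/w|^p$ with $p\ge2$ fixed. On every action set,
$$J\asymp w^{2p}\sup_{1\le y\le x}\frac{\tau(y)}{y^{2p-2}} .$$
On logarithmic scales, the cost as a function of $p$ is thus a Legendre transform of the linear learning curve.

For instance, take an ellipsoid with $k$ semi-axes of length $1$ and $d-k$ of length $\rho\le1$, where $\rho^2d\ge C(k+\log d)$. Then $V(T,\lambda)^2\le k+\rho^4\lambda^2T$. Spreading the energy over the long or the short axes shows that $\tau(y)$ has order $y^2$ for $y^2\le k/4$, and order $y^2/\rho^4$ for $\sqrt{2k}\le y\le3w/4$. Hence
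$$T^\star(w/2)\asymp(\rho^2d)^p\max\{1,\rho^{-4}k^{2-p}\}.$$
If $p>2$ and the second term dominates, the bottleneck is at the intermediate level $\sqrt k$. On the ball it is at the start.

### 1.2 Learning trajectory during the burn-in period

The additive $d$ in Theorem 1 appears because $\tau$ lets the learner split its energy into arbitrarily weak queries. Counting queries removes it, along with all dependence on the dimension.

**Theorem 2.** Let $f$ satisfy Assumption 1. For $1\le x<w$ and $\varepsilon\in(0,1/2]$, let
$$M=\max_{1\le y\le x}T_{\rm lin}\big(y,L(y)\big),\qquad \ell\ge\log\frac{3Mx(1+L(x))}{\varepsilon}.$$

(a) If $T\le M/(C(\ell/\varepsilon)^C)$, then every learner satisfies
$$\mathbb P\Big(\max_{t\le T+1}|X_t|>(1+\varepsilon)x+C\sqrt\ell\Big)\le e^{-\ell}.$$

(b) If $\mathcal A$ is convex, then some learner with $T\le CM(\ell/\varepsilon)^C$ satisfies
$$\mathbb P\big(|X_{T+1}|\ge(1-\varepsilon)x-C\big)\ge3/4 .$$

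### 1.3 A contraction principle for adaptive experiments

Part (a) follows from a comparison that needs neither monotonicity of $f$ nor convexity of $\mathcal A$.

**Theorem 3.** Suppose that $|f'|\le\Lambda$ and that $f'$ is $\Lambda$-Lipschitz. Let $T\ge1$, $\varepsilon\in(0,1/2]$, $\ell\ge\log(3T(1+\Lambda)/\varepsilon)$ and $T'=\lceil C\ell^7/\varepsilon^2\rceil T$. Then every learner satisfies
$$\mathbb EX_{T+1}\le(1+\varepsilon)V(T',\Lambda)+e^{-\ell},$$
$$\mathbb P\Big(\max_{t\le T+1}|X_t|>(1+\varepsilon)V(T',\Lambda)+C\sqrt\ell\Big)\le e^{-\ell}.$$

This cannot be proved by simulating non-linear observations from linear ones. Section 4.2 shows that such a simulation can require a factor of order $1/\Lambda$ more rounds.

### 1.4 Related work

**Ridge bandits.** The closest work is [RHJR24], which followed results on phase retrieval and polynomial rewards [LH21, HHK+21]. Rajaraman and Han [RH26a] showed that stochastic gradient descent attains its upper bound for convex links. These results concern actions in a ball or sphere. We know of no earlier matching bounds on the burn-in cost for general action sets. Our algorithm borrows from [LH21, RHJR24] the idea of adding a good action to each query to amplify the signal.

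**General action sets.** Generalized linear bandits [FCGS10], the eluder dimension [RV13] and Gaussian process bandits [SKKS10, ZDV26] give upper bounds on general action sets, but do not determine the cost of a flat link. The decision-estimation coefficient [FKQR21] gives two-sided bounds that differ by an estimation complexity, which for ridge bandits is polynomial in $d$ [RHJR24].

**Comparison inequalities.** Theorem 3 is named after the contraction principle for Rademacher processes [LT91], which has a sequential version [RST15]. Those results compare suprema of processes, while ours compares the values of two control problems. The van Trees inequality [GL95] controls second moments through Fisher information. Rajaraman and Han [RH26b] use posterior Fisher matrices under a Gaussian prior to prove lower bounds for convex bandits.

**Posterior approximation.** Log-concave approximations of non-linear posteriors are developed in [NW20, BN21], and Bernstein–von Mises theorems for adaptive data in [DNJ25]. They apply once the posterior has contracted around the truth. During burn-in it has not, and Lemma 6 below needs no contraction.

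## 2 Lower bounds

Both halves of Theorem 2 come from one statement about nearly linear links. Consider observations
$$r_t=G_t(X_t)+z_t,\qquad G_t(u)=\lambda u+\psi_t(u),\qquad|\psi_t'|,|\psi_t''|\le\delta\lambda,\quad|\psi_t'''|\le e^\ell\delta\lambda,\tag{2}$$
where the $\psi_t\in C^3$ are deterministic. The bound on the third derivative is mild, and we will arrange it by smoothing.

**Theorem 4.** Let $T\ge1$, $\varepsilon\in(0,1/2]$, $\ell\ge\log(3T(1+\lambda))$ and $V=V(T,\lambda)$. Let $\delta=c\,\varepsilon\ell^{-7/2}$ for a small absolute constant $c$. In model (2):

(i) every learner satisfies
$$\mathbb EX_{T+1}\le(1+\varepsilon)V+e^{-\ell},\qquad\mathbb P\Big(\max_{t\le T+1}|X_t|>(1+\varepsilon)V+C\sqrt\ell\Big)\le e^{-\ell};$$

(ii) some learner satisfies $\mathbb E(V-X_{T+1})_+\le2\varepsilon V+C$.

Sections 2.1–2.5 prove this theorem and keep its notation. Section 2.6 deduces Theorems 3 and 2(a).

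### 2.1 Main insight

The best expected level after $T$ rounds is $\mathbb E\|m_T\|_{\mathcal A}$. Mutual information does not determine this quantity, because information in different directions has different value. Neither does the covariance of $m_T$. For example, a standard Gaussian vector and a random signed coordinate vector of length $\sqrt d$ have the same covariance, but their $\ell_\infty$ norms have orders $\sqrt{\log d}$ and $\sqrt d$.

We use the Bellman function of the linear problem as a potential. It is convex in the posterior mean, so its expectation cannot grow along increments that are smaller than the Gaussian ones in the convex order. We will write $m_T$ as one process of this kind plus $O(\ell)$ small corrections. Each correction is of the same kind, but for its own filtration.

### 2.2 Domination by the linear bandit

For any sequence of actions, define
$$\Sigma_t=\Big(I+\lambda^2\sum_{s\le t}a_sa_s^\top\Big)^{-1},\qquad\sigma_t^2=1+\lambda^2a_t^\top\Sigma_{t-1}a_t,\qquad b_t=\frac{\lambda\Sigma_{t-1}a_t}{\sigma_t},$$
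and $\|u\|_t^2=u^\top\Sigma_t^{-1}u$. The Sherman–Morrison formula gives
$$\Sigma_t=\Sigma_{t-1}-b_tb_t^\top,\qquad\lambda\Sigma_ta_t=b_t/\sigma_t,\qquad\sum_{s>t}b_sb_s^\top\preceq\Sigma_t\preceq I.\tag{3}$$
Let $\xi_t=(r_t-\mathbb E[r_t\mid\mathcal H_{t-1}])/\sigma_t$ be the normalized innovation. In the linear model the $\xi_t$ are independent standard normals and $m_t=\sum_{s\le t}b_s\xi_s$. Since $|b_t|\le\min(\lambda,1)$, and since repeated queries can be averaged,
$$V(T,\lambda)\le\lambda\sqrt T,\qquad V(T+1,\lambda)\le V(T,\lambda)+1,\qquad V(T,\lambda)\le V\big(T\lceil\lambda^2/\lambda'^2\rceil,\lambda'\big).\tag{4}$$

For a convex $1$-Lipschitz function $\Phi$ on $\mathbb R^d$, let $V_\Phi$ be the supremum of $\mathbb E\Phi(m_T)$ in the linear model. Then $V_\Phi=W_0(0,I)$, where $W_T(\mu,\Sigma)=\Phi(\mu)$ and
$$W_{t-1}(\mu,\Sigma)=\max_{a\in\mathcal A}\mathbb E\,W_t(\mu+bg,\Sigma-bb^\top),\qquad b=\frac{\lambda\Sigma a}{\sqrt{1+\lambda^2a^\top\Sigma a}}.\tag{5}$$
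By induction, $W_t$ is continuous, and is convex and $1$-Lipschitz in $\mu$. For $\Phi=\|\cdot\|_{\mathcal A}$ we have $V_\Phi=V$.

**Definition 3.** A random vector $\zeta$ is *$\beta$-dominated given $\mathcal G$* if there is a $\mathcal G$-measurable $\Xi\ge0$ with $\mathbb E\Xi\le e^{-10\ell}$ such that, almost surely,
$$\mathbb E[\varphi(\zeta)\mid\mathcal G]\le\mathbb E\varphi(\beta g)+\Xi\qquad\text{for all convex $1$-Lipschitz }\varphi .$$

Domination passes to $-\zeta$, to subvectors and to larger $\beta$. By Jensen's inequality it also passes to $\mathbb E[\zeta\mid\mathcal G']$ for any $\mathcal G'\supseteq\mathcal G$.

**Lemma 1.** Split $\{1,\dots,T\}$ into consecutive blocks $I_1,I_2,\dots$, and let $(\mathcal G_i)$ be any filtration. Suppose that the actions in $I_i$ are $\mathcal G_i$-measurable. Suppose also that $(\zeta_s)_{s\in I_i}$ is $\mathcal G_{i+1}$-measurable and $\beta$-dominated given $\mathcal G_i$. Then
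$$\mathbb E\,\Phi\Big(\beta^{-1}\sum_{s\le T}b_s\zeta_s\Big)\le V_\Phi+Te^{-10\ell}/\beta .$$

*Proof.* Let $t_i=\max I_i$, $t_0=0$ and $\mu_i=\beta^{-1}\sum_{s\le t_i}b_s\zeta_s$. Given $\mathcal G_i$, the quantity $W_{t_i}(\mu_i,\Sigma_{t_i})$ is a convex function of $(\zeta_s)_{s\in I_i}$, and it is $\beta^{-1}$-Lipschitz by (3). Therefore
$$\mathbb E[W_{t_i}(\mu_i,\Sigma_{t_i})\mid\mathcal G_i]\le\mathbb E_g\,W_{t_i}\Big(\mu_{i-1}+\sum_{s\in I_i}b_sg_s,\Sigma_{t_i}\Big)+\frac{\Xi_i}\beta\le W_{t_{i-1}}(\mu_{i-1},\Sigma_{t_{i-1}})+\frac{\Xi_i}\beta .$$
The last step applies (5) once for each action in the block. Take expectations and sum over $i$. ∎

The next lemma turns expectations into tail bounds.

**Lemma 2.** If $s\ge1$ and $\Phi(\mu)=(\|\mu\|_{\mathcal A}-V-s)_+$, then $V_\Phi\le e^{-s^2/2}$.

*Proof.* Fix a deterministic linear learner, so that $m_T=\sum_tb_t(\xi_{<t})\xi_t$. Tilt the law of $\xi$ by $\exp(s\|m_T\|_{\mathcal A})$, and let $D$ be the KL divergence of the tilted law from $\mathcal N(0,I_T)$.

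Generate a sample $\xi'$ of the tilted law from $g$ by successive conditional quantile transforms, so that $\xi_t'$ depends only on $g_{\le t}$. Talagrand's one-dimensional transport inequality and the chain rule give $\mathbb E|\xi'-g|^2\le2D$ [Tal96].

The sum $\sum_tb_t(\xi'_{<t})g_t$ is the posterior mean of another linear learner, one with innovations $g$. By (3),
$$\mathbb E\|m_T(\xi')\|_{\mathcal A}\le V+\mathbb E|\xi'-g|\le V+\sqrt{2D}.$$
Hence $\log\mathbb Ee^{s\|m_T\|_{\mathcal A}}=s\,\mathbb E\|m_T(\xi')\|_{\mathcal A}-D\le sV+s^2/2$. Finish with $u_+\le e^{su}$. ∎

### 2.3 Decomposing the posterior mean

In model (2), the posterior density is proportional to $e^{-U_t}$, where
$$U_t(\vartheta)=\tfrac12|\vartheta|^2+\tfrac12\sum_{s\le t}\big(r_s-G_s(\langle\vartheta,a_s\rangle)\big)^2 .$$
Define a Newton step and an associated prediction by
$$N_t(\vartheta)=\vartheta-\Sigma_t\nabla U_t(\vartheta),\qquad h_t(\vartheta)=\frac{\psi_t(\langle\vartheta,a_t\rangle)+\lambda\langle a_t,N_{t-1}(\vartheta)\rangle}{\sigma_t}.$$
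Both are constant in $\vartheta$ when the model is linear. The function $h_t$ is determined by $\mathcal H_{t-1}$. Write $h_{s|t}=\mathbb E[h_s(\theta)\mid\mathcal H_t]$.

**Lemma 3.** Every learner satisfies
$$m_T=\sum_{s\le T}b_s\xi_s+\mathbb E\Big[\sum_{s\le T}b_s\frac{\psi_s'(X_s)z_s}{\lambda\sigma_s}\,\Big|\,\mathcal H_T\Big]-\sum_{s\le T}b_s\big(h_{s|T}-h_{s|s-1}\big).\tag{6}$$

*Proof.* Integration by parts gives $\mathbb E[\nabla U_t(\theta)\mid\mathcal H_t]=0$. Hence $m_t=\mathbb E[N_t(\theta)\mid\mathcal H_t]$, and so $h_{t|t-1}=\mathbb E[r_t\mid\mathcal H_{t-1}]/\sigma_t$.

At $\vartheta=\theta$ we have $\nabla U_t=\nabla U_{t-1}-a_tG_t'(X_t)z_t$. By (3),
$$N_t-N_{t-1}=b_tb_t^\top\nabla U_{t-1}+\Sigma_ta_tG_t'(X_t)z_t=\frac{b_t}{\sigma_t}\Big(\lambda X_t-\lambda\langle a_t,N_{t-1}\rangle+z_t+\frac{\psi_t'(X_t)z_t}\lambda\Big).$$
The right side equals
$$b_t\Big(\xi_t+h_{t|t-1}-h_t(\theta)+\frac{\psi_t'(X_t)z_t}{\lambda\sigma_t}\Big).$$
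Sum over $t$, use $N_0=0$, and condition on $\mathcal H_T$. ∎

Set $\kappa=\varepsilon/(15\ell^2)$, and take $c$ small enough that $2\delta\le\kappa$. The next lemma supplies the domination needed for (6).

**Lemma 4.** For every learner in model (2):

(a) The innovation $\xi_t$ is $(1+2\kappa)$-dominated given $\mathcal H_{t-1}$. Conversely, $\mathbb E[\varphi(\xi_t)\mid\mathcal H_{t-1}]\ge\mathbb E\varphi((1-2\kappa)g)-\Xi$, with $\varphi$ and $\Xi$ as in Definition 3.

(b) For $t<T$, the vector $(h_s(\theta)-h_{s|t})_{s\le t+1}$ is $6\ell\kappa$-dominated given $\mathcal H_t$.

(c) For $\mathcal H_T$-measurable $a\in\mathbb B^d$, the variable $\langle a,\theta-m_T\rangle$ is $2$-dominated given $\mathcal H_T$.

### 2.4 The shape of the posterior

The posterior need not be log-concave. We first show that $U_t$ is nearly quadratic as seen from a typical point. Let $h^{(t)}=(h_s)_{s\le\min(t+1,T)}$. Let $\Gamma_t$ be the set of $\vartheta$ such that, for *all* $\Delta\in\mathbb R^d$,
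$$\|N_t(\vartheta+\Delta)-N_t(\vartheta)\|_t\le\kappa\|\Delta\|_t,\qquad|h^{(t)}(\vartheta+\Delta)-h^{(t)}(\vartheta)|\le3\ell\kappa\|\Delta\|_t.\tag{7}$$
This set is closed and is determined by $\mathcal H_t$. Put $p_t=\mathbb P(\theta\notin\Gamma_t\mid\mathcal H_t)$.

**Lemma 5.** For $0\le t\le T$, we have $\mathbb Ep_t\le e^{-48\ell}$.

The proof is a chaining argument, given in Appendix B. It follows that most of the posterior is a slightly distorted Gaussian.

**Lemma 6.** Fix a history $\mathcal H_t$. There is a map $S$, with $S-\mathrm{id}$ being $\kappa$-Lipschitz for $\|\cdot\|_t$, and a coupling of the posterior with $g$, such that
$$\theta=S(\Sigma_t^{1/2}g)\in\Gamma_t\qquad\text{with probability at least }1-10p_t .$$

*Proof.* We may assume $p_t\le1/2$. Use coordinates in which $\|\cdot\|_t$ is Euclidean, and let $\pi$ be the posterior. The function $R=U_t-\frac12|\cdot|^2$ has gradient $-N_t$. Integrating (7) along segments gives
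$$|R(u)-R(\vartheta)-\langle\nabla R(\vartheta),u-\vartheta\rangle|\le\tfrac\kappa2|u-\vartheta|^2\qquad(\vartheta\in\Gamma_t,\ u\in\mathbb R^d).$$
Lemma A.2 gives a function $\widetilde R$ with $\kappa$-Lipschitz gradient that agrees with $R$ to first order on $\Gamma_t$. In particular $|\widetilde R-R|\le\kappa\operatorname{dist}(\cdot,\Gamma_t)^2$. Let $\widetilde\pi\propto\exp(-\frac12|\cdot|^2-\widetilde R)$. Lemma A.3 provides a map $S$ of the required form that sends the Gaussian to $\widetilde\pi$.

It remains to show that $\widetilde\pi$ puts little mass outside $\Gamma_t$. Let $B=\{0<\operatorname{dist}(\cdot,\Gamma_t)<1\}$ and $O=\{\operatorname{dist}(\cdot,\Gamma_t)\ge1\}$. The Poincaré inequality of Lemma A.3, applied to $\min\{1,\operatorname{dist}(\cdot,\Gamma_t)\}$, gives $\widetilde\pi(\Gamma_t)\widetilde\pi(O)\le2\widetilde\pi(B)$. Therefore
$$\widetilde\pi(\Gamma_t^c)\le\frac{3\widetilde\pi(B)}{\widetilde\pi(\Gamma_t)}\le\frac{3e^\kappa\pi(B)}{\pi(\Gamma_t)}\le10p_t .$$
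The two measures have the same conditional law on $\Gamma_t$, which gives the coupling. ∎

*Proof of Lemma 4.* In each part we first replace $\theta$ by $\widetilde\theta=S(\Sigma^{1/2}g)$, with $S$ and $\Sigma$ taken at the conditioning time, and center accordingly.

For (b), extend $h^{(t)}$ from $\Gamma_t$ to a $3\ell\kappa$-Lipschitz map by Kirszbraun's theorem. Evaluated at $\widetilde\theta$, it is a $6\ell\kappa$-Lipschitz function of $g$, and Lemma A.4 applies. Part (c) is the same, since $\langle a,\cdot\rangle$ is $1$-Lipschitz for $\|\cdot\|_T$.

For (a), the innovation becomes $\langle e,g'\rangle+\chi(g')$. Here $g'=(g,z_t)$, the vector $e=(\lambda\Sigma_{t-1}^{1/2}a_t,1)/\sigma_t$ has unit length, and $\chi$ is centered with Lipschitz constant at most $\kappa+\delta(1+\kappa)\le2\kappa$. Lemma A.4 gives the upper bound.

For the converse, the conditional mean of this variable given $u=\langle e,g'\rangle$ is $(1-2\kappa)u+\chi_1(u)$, with $\chi_1$ nondecreasing and centered. By Jensen's inequality and convexity, the expectation of $\varphi$ is at least
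$$\mathbb E\varphi((1-2\kappa)u)+\mathbb E\big[\varphi'((1-2\kappa)u)\chi_1(u)\big].$$
The last term is a covariance of two nondecreasing functions of $u$, so it is nonnegative.

We now bound the cost of the replacement. By Lemma A.6, the original variables in (a) and (c) have second moment at most $e^{4\ell}$. The same holds in (b), because (10) in Appendix B gives
$$|h_s(\theta)-\psi_s(0)/\sigma_s|\le\lambda|X_s|+\sum_{u<s}\big(\lambda^2|X_u|+2\lambda|z_u|\big).$$
The replacements have total variance at most $4T$. By Lemma A.5, Lemma 5 and Cauchy–Schwarz, the error $\Xi$ satisfies
$$\mathbb E\Xi\le2\sqrt{10}\,e^{-24\ell}\big(e^{2\ell}+2\sqrt T\big)\le e^{-10\ell}.\qquad∎$$

### 2.5 Proof of Theorem 4

We apply Lemma 1 to each sum in (6).

For the first sum, use singleton blocks, $\mathcal G_s=\mathcal H_{s-1}$ and $\beta=1+2\kappa$.

For the second sum, use singleton blocks, $\mathcal G_s=\sigma(\theta,\mathcal H_{s-1})$ and $\beta=\delta$. Jensen's inequality handles the outer conditional expectation.

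The coefficients of the third sum depend on the future, so we split them dyadically. Put
$$t_j(s)=\min\{2^j\lceil s/2^j\rceil-1,\,T\}.$$
Then $t_0(s)=s-1$, and $t_j(s)=T$ once $2^j>T$. So $h_{s|T}-h_{s|s-1}$ is a sum of at most $2\ell$ terms
$$\zeta_s^j=h_{s|t_{j+1}(s)}-h_{s|t_j(s)} .$$
Fix $j$, and take the blocks $I_i=(2^j(i-1),2^ji]\cap\{1,\dots,T\}$ with $\mathcal G_i=\mathcal H_{\min(2^ji-1,T)}$. The actions in $I_i$ are $\mathcal G_i$-measurable. Both $t_j$ and $t_{j+1}$ are constant on $I_i$, and $(\zeta_s^j)_{s\in I_i}$ is $\mathcal G_{i+1}$-measurable. This vector is either zero or a conditional expectation of a subvector of the one in Lemma 4(b). Thus Lemma 1 applies with $\beta=6\ell\kappa$.

The values of $\beta$ add up to at most $1+2\kappa+\delta+12\ell^2\kappa\le1+\varepsilon$. Enlarge the first so that the total is exactly $1+\varepsilon$. By convexity, every convex $1$-Lipschitz $\Phi$ satisfies
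$$\mathbb E\,\Phi\big(m_T/(1+\varepsilon)\big)\le V_\Phi+e^{-7\ell}.\tag{8}$$

*Part (i).* The choice $\Phi=\|\cdot\|_{\mathcal A}$ gives the bound in expectation. Next take $s=4\sqrt\ell$. By Lemma 2, (8) and Markov's inequality,
$$\mathbb P\big(\|m_T\|_{\mathcal A}>(1+\varepsilon)(V+s+1)\big)\le2e^{-7\ell}.$$
Lemma 4(c) with $\varphi(u)=(|u|-2s)_+$ shows that $|X_t-\langle a_t,m_T\rangle|>2s+1$ has probability at most $3e^{-8\ell}$. Since $|\langle a_t,m_T\rangle|\le\|m_T\|_{\mathcal A}$, a union bound over $t\le T+1$ proves (i).

*Part (ii).* Let $\mu_t=(1-2\kappa)^{-1}\sum_{s\le t}b_s\xi_s$. Choose $a_t$ to attain the maximum in (5) at $(\mu_{t-1},\Sigma_{t-1})$, with $\Phi=\|\cdot\|_{\mathcal A}$. The converse inequality in Lemma 4(a) reverses the proof of Lemma 1 and gives
$$\mathbb E\Big\|\sum_sb_s\xi_s\Big\|_{\mathcal A}\ge(1-2\kappa)V-Te^{-10\ell}.$$
By the applications of Lemma 1 above, the other terms of (6) have total expected norm at most $(\delta+12\ell^2\kappa)V+e^{-7\ell}$. Hence $\mathbb E\|m_T\|_{\mathcal A}\ge(1-\varepsilon)V-1$.

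Lemma 2 with $s=1$ and (8) give $\mathbb E(\|m_T\|_{\mathcal A}-V)_+\le\varepsilon V+C$. Together these imply $\mathbb E(V-\|m_T\|_{\mathcal A})_+\le2\varepsilon V+C$. Output a maximizer of $\langle m_T,a\rangle$. By Lemma 4(c), $\mathbb E|X_{T+1}-\|m_T\|_{\mathcal A}|\le3$. ∎

### 2.6 Proofs of Theorems 3 and 2(a)

*Proof of Theorem 3.* Let $\bar f$ be the convolution of $f$ with a Gaussian of standard deviation $e^{-10\ell}$. Then
$$|\bar f-f|\le\Lambda e^{-10\ell},\qquad|\bar f'|,|\bar f''|\le\Lambda,\qquad|\bar f'''|\le\Lambda e^{10\ell}.$$
By Lemma A.6, replacing $f$ with $\bar f$ changes probabilities by at most $e^{-9\ell}$, and changes $\mathbb EX_{T+1}$ by at most $2e^{-4\ell}$.

Let $\ell'$ be a large constant multiple of $\ell$, and put $\delta=c\varepsilon\ell'^{-7/2}$ and $\lambda=\Lambda/\delta$. Consider model (2) with $2T$ rounds, where $\psi_t=\bar f/\sqrt2$ in odd rounds and $\psi_t=-\bar f/\sqrt2$ in even rounds. Theorem 4 applies with $\ell'$.

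If the same action is played in rounds $2t-1$ and $2t$, then $(r_{2t-1}-r_{2t})/\sqrt2$ is exactly an observation with link $\bar f$. So every learner for $\bar f$ can be run in this model. Apply Theorem 4(i), and note that $V(2T,\lambda)\le V(2T\lceil\delta^{-2}\rceil,\Lambda)$ by (4). ∎

*Proof of Theorem 2(a).* The case $T=0$ is a Gaussian tail bound. Otherwise, let $y$ attain the maximum defining $M$. Let $\ell'$ be a large constant multiple of $\ell$, and put $y'=(1+\varepsilon)y+C\sqrt{\ell'}$ with the constant of Theorem 3.

Let $\widetilde f$ equal $f$ on $[-y',y']$ and continue along its tangent lines outside. By Assumption 1 and (1), Theorem 3 applies to $\widetilde f$ with $\ell'$ and
$$\Lambda=(1+K)L(y')\le C\ell^{K/2}L(y).$$
The assumed bound on $T$ gives $T'\lceil\Lambda^2/L(y)^2\rceil<M$. By (4), $V(T',\Lambda)<y$.

Under $\widetilde f$, all levels therefore stay in $[-y',y']$ with probability at least $1-e^{-\ell}$. On that event, the runs with $f$ and $\widetilde f$ driven by the same randomness coincide. ∎

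## 3 Algorithm design

### 3.1 Algorithm for the burn-in period

The algorithm doubles its level in each stage. It uses its current action $v$ to move the argument of $f$ to a steep point. It then probes around that point with a small amplitude $\alpha$, so that the link is nearly linear. By Theorem 4, an inverse polylogarithmic amplitude is small enough.

Let $C_0$ be a large absolute constant. If $x<C_0$, then Theorem 2(b) is trivial, so assume $x\ge C_0$. For a small $c=c(K)$, put
$$c_0=\frac1{40C_0},\qquad\eta=\frac{\varepsilon}{C_0\ell},\qquad\alpha=c\,\eta\,\ell^{-4}\le\frac16 .$$

> **Algorithm 1.** Start with any $v\in\mathcal A$ of unit length. For $y=2^{-k}x,\dots,x/2,x$, where $2^{-k}x\in[C_0,2C_0)$:
>
> 1. Choose $|u^\star|\le c_0y/4$ with $f'(u^\star)=L_\star:=L(c_0y/4)$. Set $\lambda=\alpha L_\star$ and $n=T_{\rm lin}(y,\lambda)$.
> 2. By noisy bisection, find $\rho\in[-\frac12,\frac12]$ with $f(\rho\langle\theta,v\rangle)\approx f(u^\star)$.
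> 3. Start a fresh copy of the learner of Theorem 4(ii), with horizon $n$ and link $G(u)\approx f(u^\star+\alpha u)$. When it requests $a$, play $\rho v+\alpha a$ and return the reward.
> 4. Replace $v$ by that learner's output $v'$.
>
> Output $v$.

Every action played lies in $\frac23\mathcal A$, by convexity and symmetry. Appendix C specifies steps 2 and 3 and proves the following.

**Lemma 7.** Each stage uses $\lesssim M$ rounds. For an absolute constant $C_1$ independent of $C_0$, and every $s>0$,
$$\mathbb P\big(|\langle\theta,v\rangle|\ge c_0y,\ |\langle\theta,v'\rangle|<y-s\big)\le5\eta+\frac{C_1(\eta y+1)}s .$$

*Proof of Theorem 2(b).* The initial action fails the condition $|\langle\theta,v\rangle|\ge c_0y$ with probability at most $\mathbb P(|g|<1/20)\le0.04$. In every stage but the last, take $s=y/2$. Success then gives the condition for the next stage. In the last stage, take $s=\varepsilon x+C_0$.

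There are at most $2\ell$ stages, and their levels grow geometrically from $C_0$. The total failure probability is thus $0.04+O(1/C_0)\le1/4$. ∎

### 3.2 From queries to energy

**Lemma 8.** For $0<y<w$ and $\lambda>0$,
$$\frac{\tau(y)}{\lambda^2}\le T_{\rm lin}(y,\lambda)\le C\Big(\frac{\tau(y)}{\lambda^2}+d\log2d\Big).$$

The proof, in Appendix C, stores strong observations and releases them as exact weak ones.

*Proof of Theorem 1.* Let $J_0=\sup_{1\le y\le x}\tau(y)/L(y)^2$. Since $L$ is nondecreasing, $J_0\le J$. Splitting the integral into dyadic intervals and using (1) gives $J\le C\log(2x)J_0$. By Lemma 8,
$$\frac{J}{C\log 2x}\le M\le C(J+d\log2d).$$
Since $x\le\sqrt d$, Theorem 2 applies with a constant multiple of $\ell$. ∎

## 4 Additional discussions

### 4.1 Gaussian prior vs the sphere

Let $\theta_0=\sqrt d\,\theta/|\theta|$, which is uniform on the sphere of radius $\sqrt d$. Theorems 1 and 2 hold for this prior with the same benchmark, and with $2/3$ in place of $3/4$.

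For the lower bound, it suffices to transfer the tail bound of Theorem 3. The event $\big||\theta|-\sqrt d\big|\le e^{-4\ell}$ is independent of $\theta_0$ and has probability at least $ce^{-4\ell}$. On it, the runs with $\theta$ and $\theta_0$ differ by at most $e^{-3\ell}$ in total variation, by Lemma A.6, and levels differ by at most $1$. Apply Theorem 3 with a large constant multiple of $\ell$ and condition on this event.

For the upper bound we may assume $d\ge36$, since $x\le\sqrt d$. The learner draws $\chi=|g|$ with $g\in\mathbb R^d$, and multiplies each query by $\chi/\sqrt d$. This simulates the Gaussian parameter $\chi\theta_0/\sqrt d$. With probability at least $0.98$ we have $\chi\le\sqrt d+3$. The queries then remain in $\mathcal A$, and the guaranteed level drops by at most $3$.

### 4.2 Linear observations cannot simulate non-linear ones

Take $\mathcal A=\{\pm e_1,\dots,\pm e_d\}$ and $f=\Lambda\cos$ with $\Lambda\le1$. Ask the learner for signs $s_i$ that maximize
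$$\mathbb E\sum_is_i\big(\cos\theta_i-e^{-1/2}\big).$$
One query per coordinate, with $s_i=\operatorname{sign}(r_i-\Lambda e^{-1/2})$, earns at least $c\Lambda d$.

With $T'$ linear queries of slope $\Lambda$, the posterior of $\theta_i$ is $\mathcal N(\mu_i,\nu_i)$ for some $\nu_i\le1$. Hence
$$\big|\mathbb E[\cos\theta_i\mid\mathcal H_{T'}]-e^{-1/2}\big|=\big|e^{-\nu_i/2}\cos\mu_i-e^{-1/2}\big|\le\tfrac12(\mu_i^2+1-\nu_i).$$
The expected payoff is then at most $\Lambda^2T'$. Matching the non-linear learner requires $T'\ge cd/\Lambda$. So the comparison in Theorem 3 depends on the payoff being linear in $\theta$.

### 4.3 Limitations and open questions

**Non-smooth links.** The second derivative is used in Lemma 5. We do not know whether Theorem 3 holds for all Lipschitz links, such as the ReLU.

**Other priors.** The results are Bayesian, for Gaussian and spherical priors. On the ball with the spherical prior they are also minimax, by rotation invariance. Sparse priors and general log-concave priors are not covered.

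**Computation and fine accuracy.** Algorithm 1 uses posterior means and the Bellman function (5), and we make no claim about its running time. The loss is polynomial in $1/\varepsilon$, so the results do not give sharp rates in the learning phase that follows burn-in.

## Appendix A: Auxiliary lemmas

**Lemma A.1** ([APS11, Theorem 1]). Let $z_s$ be standard normal given the past, and let $k_s$ be predictable. Put $S_t=\sum_{s\le t}k_s^2$. For $\rho,u>0$, with probability at least $1-e^{-u}$, for all $t$,
$$\Big(\sum_{s\le t}z_sk_s\Big)^2\le(\rho+S_t)\big(2u+\log(1+S_t/\rho)\big).$$

**Lemma A.2** ([Wel73, LeG09]). Let $(P_\vartheta)_{\vartheta\in\Gamma}$, with $\Gamma\subseteq\mathbb R^d$, be affine functions such that
$$|P_\vartheta(u)-P_{\vartheta'}(u)|\le\tfrac\kappa2\big(|u-\vartheta|^2+|u-\vartheta'|^2\big)\qquad(\vartheta,\vartheta'\in\Gamma,\ u\in\mathbb R^d).$$
Then some function on $\mathbb R^d$ with $\kappa$-Lipschitz gradient has first-order Taylor polynomial $P_\vartheta$ at every $\vartheta\in\Gamma$.

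**Lemma A.3.** Let $\nabla\widetilde R$ be $\kappa$-Lipschitz with $\kappa\le1/2$, and let $\widetilde\pi\propto\exp(-\frac12|\cdot|^2-\widetilde R)$. Then $\operatorname{Var}_{\widetilde\pi}F\le2\,\mathbb E_{\widetilde\pi}|\nabla F|^2$ for Lipschitz $F$. Moreover, $\widetilde\pi$ is the law of $S(g)$ for a map $S$ such that $S-\mathrm{id}$ is $\kappa$-Lipschitz.

*Proof.* The first claim is the Brascamp–Lieb inequality [BL76]. By Caffarelli's theorem [Caf00, CP23], the Brenier map from $e^{-A}$ to $e^{-B}$ is $\sqrt{a/b}$-Lipschitz when $\nabla^2A\preceq aI$ and $\nabla^2B\succeq bI$. Apply this in both directions. The Jacobian of the Brenier map $S$ is symmetric, with eigenvalues in $[(1+\kappa)^{-1/2},(1-\kappa)^{-1/2}]\subseteq[1-\kappa,1+\kappa]$. ∎

**Lemma A.4** (Maurey's argument; see [Pis86]). If $H$ is a $\beta$-Lipschitz map between Euclidean spaces and $\varphi$ is convex and Lipschitz, then $\mathbb E\varphi(H(g)-\mathbb EH(g))\le\mathbb E\varphi(\beta g)$.

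*Proof.* For a Brownian motion $B$, write $H(B_1)-\mathbb EH(B_1)=\int_0^1D_s\,\mathrm dB_s$, where $D_s=\mathbb E[\nabla H(B_1)\mid B_s]$ has operator norm at most $\beta$. Add $\int_0^1(\beta^2I-D_sD_s^\top)^{1/2}\mathrm dB_s'$, with $B'$ an independent Brownian motion. The sum has law $\mathcal N(0,\beta^2I)$, and the added term has mean zero given $B$. Apply Jensen's inequality. ∎

**Lemma A.5.** Write $\operatorname{sd}(Y)^2=\mathbb E|Y-\mathbb EY|^2$. If $\mathbb P(Y\ne\widetilde Y)\le p$, then
$$\mathbb E\big|(Y-\mathbb EY)-(\widetilde Y-\mathbb E\widetilde Y)\big|\le2\sqrt p\,\big(\operatorname{sd}(Y)+\operatorname{sd}(\widetilde Y)\big).$$

*Proof.* Let $D'$ be an independent copy of $D=Y-\widetilde Y$. The left side is at most $\mathbb E|D-D'|$. Since $D\ne D'$ with probability at most $2p$, Cauchy–Schwarz bounds this by $2\sqrt p\operatorname{sd}(D)$. ∎

**Lemma A.6.** For any links and any learner, every $\mathcal H_t$-measurable $a\in\mathbb B^d$ satisfies $\mathbb E\langle\theta,a\rangle^2\le t+1$. If the mean rewards of two models always differ by at most $\gamma$, then their $T$-round runs differ by at most $\gamma\sqrt T/2$ in total variation.

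*Proof.* Apply Gram–Schmidt to $a_1,\dots,a_t,a$. Each new coordinate of $\theta$ is standard normal given the earlier coordinates, the noise and the learner's randomness. So the projection of $\theta$ on the span has second moment at most $t+1$. For the second claim, the KL divergence is at most $T\gamma^2/2$, and Pinsker's inequality applies. ∎

## Appendix B: Deferred proofs in Section 2

### B.1 A uniform martingale inequality

The next proof combines covering by mistake bounds [BPS09, RST15] with the type of chaining used for restricted isometries [RV08].

**Lemma B.1.** Let $z_s$ be standard normal given the past. Let $a_s\in\mathbb B^d$, $a_s'\in\mathbb B^{d'}$ and functions $\phi_s$ be predictable, with
$$\phi_s(0)=0,\qquad|\phi_s|\le2,\qquad|\phi_s'|\le1,\qquad|\phi_s''|\le e^\ell .$$
Put $\|q\|_t'^2=|q|^2+\lambda^2\sum_{s\le t}\langle a_s',q\rangle^2$. With probability at least $1-e^{-50\ell}$, for all $t\le T$ and all $\Delta,q$,
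$$\lambda\Big|\sum_{s\le t}z_s\,\phi_s(\langle a_s,\Delta\rangle)\langle a_s',q\rangle\Big|\le C\ell^{3/2}\|\Delta\|_t\|q\|_t'.\tag{9}$$

*Proof.* **Reduction to one scale.** Normalize $|q|=1$. Outside an event of probability $e^{-51\ell}$ we have $\max_s|z_s|\le C\sqrt\ell$. Recall that $\lambda T\le e^\ell$.

If $|\Delta|\ge e^\ell$, then (9) follows from $|\phi_s|\le2$. If $0<|\Delta|<r:=e^{-2\ell}$, then Taylor expansion at zero gives
$$\Big|\phi_s(\langle a_s,\Delta\rangle)-\frac{|\Delta|}r\,\phi_s\Big(\Big\langle a_s,\frac{r\Delta}{|\Delta|}\Big\rangle\Big)\Big|\le e^{-\ell}|\Delta|,$$
which reduces this case to $|\Delta|=r$.

The remaining range is covered by $O(\ell)$ dyadic shells, over which we take a union bound. On a shell of outer radius $R$, replace $\phi_s$ by $\phi_s(R\,\cdot)/R$. This function is still $1$-Lipschitz and vanishes at zero, and we use nothing else about it. So assume $1/2\le|\Delta|\le1$. Write $x_s=\langle a_s,\Delta\rangle$ and $y_s=\langle a_s',q\rangle$.

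**Predictable nets.** Fix $j\ge0$ and start from $\widehat\Delta=0$. In round $s$, while $|\langle a_s,\Delta-\widehat\Delta\rangle|>2^{-j}$, add $\pm2^{-j}a_s$ to $\widehat\Delta$, using the sign of the discrepancy. Each update lowers $|\Delta-\widehat\Delta|^2$ by more than $4^{-j}$, so there are fewer than $4^j$ updates.

After the updates of round $s$, soft-threshold $\langle a_s,\widehat\Delta\rangle$ at $2^{-j}$ and call the result $x_s^j$. Then
$$x_s^0=0,\qquad|x_s^j|\le|x_s|,\qquad|x_s^j-x_s|\le2^{1-j}.$$
Given the actions, the sequence $x^j$ is determined by the list of update times and signs. It therefore belongs to a fixed family of at most $(2T+1)^{4^j}$ predictable sequences. Construct $y^j$ from $q$ in the same way.

**Chaining.** For $j\ge1$, let $k_s^j=\phi_s(x_s^j)y_s^j-\phi_s(x_s^{j-1})y_s^{j-1}$. Then $|k_s^j|\le6\cdot2^{-j}(|x_s|+|y_s|)$, and $k^j$ belongs to a fixed family of at most $\exp(4^{j+1}\ell)$ predictable sequences.

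Apply Lemma A.1 to each member, with $\rho=4^{-j}/\lambda^2$ and $u=C4^j\ell$. For large $C$, the failure probabilities sum to at most $e^{-51\ell}$ over all members, all $j$ and all shells. For the member $k^j$ associated with $(\Delta,q)$,
$$\lambda^2(\rho+S_t)\le C4^{-j}\|\Delta\|_t^2\|q\|_t'^2,\qquad S_t/\rho\le144\lambda^2T .$$
Hence $\lambda|\sum_{s\le t}z_sk_s^j|\le C\sqrt\ell\,\|\Delta\|_t\|q\|_t'$. Sum over $j\le\lceil2\ell\rceil$. The remaining error in $\phi_s(x_s)y_s$ is at most $4e^{-\ell}$ per round, and contributes at most $C\sqrt\ell$ to (9). ∎

### B.2 Proof of Lemma 5

From the definitions,
$$\Sigma_t^{-1}N_t(\vartheta)=\sum_{s\le t}a_sQ_s(\langle\vartheta,a_s\rangle),\qquad Q_s(u)=\lambda^2u+G_s'(u)\big(r_s-G_s(u)\big).\tag{10}$$
Fix $\Delta$, and let $x_s=\langle a_s,\Delta\rangle$ and $D_s=Q_s(X_s+x_s)-Q_s(X_s)$. With $\phi_s(u)=(\psi_s'(X_s+u)-\psi_s'(X_s))/(\delta\lambda)$, we have
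$$D_s=\delta\lambda\,\phi_s(x_s)z_s+\Big[\lambda^2x_s-G_s'(X_s+x_s)\big(G_s(X_s+x_s)-G_s(X_s)\big)\Big].$$
The bracket has absolute value at most $3\delta\lambda^2|x_s|$.

The functions $\phi_s$ are predictable for the filtration $\sigma(\theta,\mathcal H_s)$ and satisfy the hypotheses of Lemma B.1. Fix a predictable sequence $(a_s')$. By that lemma and Cauchy–Schwarz, with probability at least $1-e^{-50\ell}$, for all $t,\Delta,q$,
$$\Big|\sum_{s\le t}D_s\langle a_s',q\rangle\Big|\le C\delta\ell^{3/2}\|\Delta\|_t\|q\|_t'\le\kappa\|\Delta\|_t\|q\|_t'.\tag{11}$$
The last step holds when $c$ in Theorem 4 is small. Taking $a_s'=a_s$ and maximizing over $\|q\|_t\le1$ proves the first inequality in (7) at $\vartheta=\theta$.

For the second inequality, (10) gives
$$h_s(\theta+\Delta)-h_s(\theta)=\frac{\psi_s(X_s+x_s)-\psi_s(X_s)}{\sigma_s}+\sum_{u<s}D_u\langle a_u,b_s\rangle .$$
Let $s$ range up to $\min(t+1,T)$. The first terms form a vector of norm at most $2\delta\|\Delta\|_t$, because $\lambda^2\sum_{s\le t}x_s^2\le\|\Delta\|_t^2$ and $\lambda|x_{t+1}|/\sigma_{t+1}\le\|\Delta\|_t$.

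For the second terms, take a unit vector $\omega$ supported on this range of $s$. We must bound
$$\sum_{u<s}\omega_sD_u\langle a_u,b_s\rangle .$$
Let $I_{j,i}=(2^j(i-1),2^ji]$. Every pair $u<s$ has a unique $(j,i)$ with $i$ odd, $u\in I_{j,i}$ and $s\in I_{j,i+1}$. At most $2\ell$ values of $j$ occur.

Fix $j$. For $u\in I_{j,i}$, let $a_u'$ be $a_u$ placed in the $i$-th summand of a direct sum of copies of $\mathbb R^d$. Let $q=(q_i)$, where $q_i=\sum_{s\in I_{j,i+1}}\omega_sb_s$ for odd $i$, and $q_i=0$ for even $i$. The pairs at scale $j$ contribute exactly $\sum_{u\le t}D_u\langle a_u',q\rangle$.

If $q_i\neq0$, then (3) gives $\|q_i\|_{2^ji}^2\le\sum_{s\in I_{j,i+1}}\omega_s^2$. Therefore
$$\|q\|_t'^2\le\sum_{i:\,q_i\ne0}\|q_i\|_{2^ji}^2\le1 .$$
Although $q$ depends on later actions, (11) holds for all $q$ at once. So each scale contributes at most $\kappa\|\Delta\|_t$.

The total is at most $(2\delta+2\ell\kappa)\|\Delta\|_t\le3\ell\kappa\|\Delta\|_t$. We used (11) for at most $2\ell+1$ sequences $(a_s')$, so the failure probability is at most $e^{-48\ell}$. ∎

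## Appendix C: Deferred proofs in Section 3

### C.1 Proof of Lemma 7

**Parameters.** By Assumption 1 and (1), $L_\star\ge L(y)/C$, and $|f''|\le CL_\star/y$ on $[-c_0y/2,c_0y/2]$. Choose $c_1=c_1(K)\le c_0/4$ so that
$$L_\star/2\le f'\le2L_\star\qquad\text{on }[u^\star-c_1y,\,u^\star+c_1y].\tag{12}$$
For even $f$ this window lies in $(0,\infty)$, since $f'(0)=0$. By (4),
$$n\le CM/\alpha^2,\qquad y\le V(n,\lambda)\le y+1,\qquad1/\sqrt n\le L_\star .$$
Set $\gamma=c_1\eta/(8\sqrt n)$, so that $\gamma\le c_1yL_\star/16$.

Step 2 makes at most $6\ell$ evaluations, each an average of $\lceil8\ell/\gamma^2\rceil$ rewards. A stage therefore uses $\lesssim M$ rounds.

The quantities $1/\eta$, $3n(1+\lambda)$, $2L_\star/\gamma$, and one plus the total number of rounds are all at most $C(M(1+L(x))\ell/\varepsilon)^C$. Multiplying $\ell$ by a constant at the outset, we may assume that they are all at most $e^\ell$.

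**Step 2.** Let $X=\langle\theta,v\rangle$ and suppose $|X|\ge c_0y$. Outside an event of probability $2\eta$, we have $|X|\le e^\ell$ by Lemma A.6, and every evaluation has error at most $\gamma$.

Put $\varsigma=1$ if $f$ is nondecreasing, and $\varsigma=\operatorname{sign}X$ if $f$ is even. Consider
$$F(\rho)=f(\rho X)-f(u^\star),$$
on $[-\frac12,\frac12]$ in the first case and on $[0,\frac12]$ in the second. This function is monotone, and $\varsigma\rho X$ sweeps the whole window (12). So $F$ has a unique zero, and opposite signs at the endpoints.

Evaluate $F$ at the endpoints and then bisect. Stop as soon as an estimate has absolute value at most $2\gamma$. Until then, all estimated signs are correct. Once the midpoint is within $e^{-2\ell}$ of the zero, we have $|F|\le2L_\star e^{-\ell}\le\gamma$ there. So the search stops within $6\ell$ evaluations.

At the stopping point $|F(\rho)|\le3\gamma$. By (12) and monotonicity,
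$$|\varsigma\rho X-u^\star|\le6\gamma/L_\star\le c_1y/2.\tag{13}$$

**Step 3.** Let $Y=Cy\sqrt\ell$, with $C$ large enough that $Y$ exceeds the threshold in Theorem 4(i) when $V\le y+1$. Take the function $u\mapsto f(u^\star+\alpha u)$ on $[-Y,Y]$ and continue it along its tangent lines. Let $G$ be its convolution with a Gaussian of standard deviation $e^{-\ell}$.

If the constant in $\alpha$ is small, then $\alpha Y\le c_1y/2$ and
$$|G'-\lambda|\le C\alpha\sqrt\ell\,\lambda,\qquad|G''|\le C\alpha\lambda,\qquad|G'''|\le Ce^\ell\alpha\lambda .$$
Thus Theorem 4 applies to $G$, with $\eta$ in place of $\varepsilon$. The convolution changes values by at most $2\lambda e^{-\ell}\le\gamma$.

Call a run of the learner of Theorem 4(ii) with the exact link $G$ an *ideal run*. Say that it fails if some level exceeds $Y$ in absolute value, or if its output has level below $y-s$. Let $p(\vartheta)$ be its failure probability at parameter $\vartheta$. By Theorem 4 and Markov's inequality,
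$$\mathbb Ep(\theta)\le\eta+\frac{2\eta(y+1)+C}s .$$

Now condition on $\theta$ and on everything before step 3, and suppose (13) holds. The true mean reward for a request $a$ is $f(\varsigma\rho X+\alpha\langle\varsigma\theta,a\rangle)$. When $|\langle\theta,a\rangle|\le Y$, this is within $13\gamma$ of $G(\langle\varsigma\theta,a\rangle)$, by (12) and (13).

Consider a hybrid model that uses the true mean when $|\langle\theta,a\rangle|\le Y$ and the ideal mean otherwise. By Lemma A.6, its run is within total variation $13\gamma\sqrt n/2\le\eta$ of the ideal run at $\varsigma\theta$. It also agrees with the true run until a level exceeds $Y$ in absolute value.

Hence $|\langle\theta,v'\rangle|<y-s$ has conditional probability at most $\eta+p(\varsigma\theta)$. Finally, $p(\varsigma\theta)\le p(\theta)+p(-\theta)$, whose expectation is $2\,\mathbb Ep(\theta)$. Adding the error probabilities proves the lemma. ∎

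### C.2 Proof of Lemma 8

The lower bound is the definition of $\tau$. For the upper bound, take a linear learner with slope $\lambda_0$ and $T_0$ rounds that reaches expected level $y$, with $\lambda_0^2T_0\le2\tau(y)$. By splitting each query into equal weaker ones, assume $\lambda_0\le\lambda$. We simulate this learner exactly with queries of slope $\lambda$. We may assume that $\mathcal A$ spans $\mathbb R^d$.

Maintain a matrix $R$ and a vector $Z$ such that $Z\sim\mathcal N(R\theta,R)$, given $\theta$ and everything the simulated learner has seen. A real query $a$ with reward $r$ adds $\lambda^2aa^\top$ to $R$ and $\lambda ar$ to $Z$.

Begin by querying $d$ actions whose determinant has maximal absolute value [AK08]. Every action is a combination of these with coefficients in $[-1,1]$. So the initial matrix $R_0$ satisfies $\lambda^2a^\top R_0^{-1}a\le d$ on $\mathcal A$.

When the simulated learner requests $a$, first make real queries at $a$ until $\lambda^2a^\top R^{-1}a\le1/2$. Then put $u=\lambda_0a$, return
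$$\widetilde r=u^\top R^{-1}Z+\sqrt{1-u^\top R^{-1}u}\;g,$$
and replace $(Z,R)$ by $(Z-u\widetilde r,\ R-uu^\top)$. Conditionally, $\widetilde r\sim\mathcal N(\langle u,\theta\rangle,1)$ and $\operatorname{Cov}(Z,\widetilde r)=u$. The new $Z$ is therefore independent of $\widetilde r$ and has the required law.

Each real query after the first $d$ raises $\log\det R$ by at least $\log\frac32$. Each simulated query lowers it by at most $\lambda_0^2/\lambda^2$. After $n$ such real queries, $\operatorname{tr}(R_0^{-1}R)\le d(1+n)$. The AM–GM inequality then gives
$$n\log\tfrac32-\frac{2\tau(y)}{\lambda^2}\le\log\frac{\det R}{\det R_0}\le d\log(1+n).$$
Thus $n\le C(\tau(y)/\lambda^2+d\log2d)$. ∎
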